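\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Perfect adiabatic passage in multilevel systems with a single monotonic control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we show that adiabatic passage along the straight line between two $N$-level Hamiltonians can be made exact by changing only the rate at which the line is traversed. Suppose that the Hamiltonians have norm at most $\Lambda$ and that the ground state, or a group of lowest levels, remains separated from the other levels by a gap of at least $\Delta$. Then a smooth monotonic control attains unit fidelity for every duration exceeding $1/\Delta$ times a fixed polynomial in $N$ and $\log(1+\Lambda/\Delta)$. No controllability or nonresonance condition is needed, and the bound is unaffected by weak couplings or near degeneracies. The degree of our polynomial is large, but growth with $N$ is unavoidable, since for some systems every perfect monotonic control lasts longer than $2(N-1)/\Delta$. As applications we obtain perfect passage for finite ensembles, perfect passage insensitive to a parameter error to any prescribed order, and a monotonic field ramp which takes an even Ising ring through its critical point in polynomial time with no defects.
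\end{abstract}

\section{Introduction}

Adiabatic passage (AP) is a standard way of moving a quantum system between eigenstates, both in atomic and molecular physics \cite{Vitanov} and in quantum computation \cite{Albash}. In its simplest form one field is swept in one direction, so that the Hamiltonian moves along a straight line. The method has two limitations. At finite duration the transfer is in general only approximate, and the necessary duration grows as the minimum gap $\Delta$ closes.

A good choice of the sweep rate helps with both. Smooth switching makes the error exponentially or almost exponentially small \cite{Nenciu,Lidar}, and durations of order $\Delta^{-2}$, up to logarithms, suffice for a small error \cite{Elgart,Cunningham}. Roland and Cerf (RC) obtained the scaling $\Delta^{-1}$ for quantum search by adapting the rate to the local gap \cite{RC}. This scaling has been extended to other systems under conditions on the gap profile or on the geometry of the ground state path \cite{Boixo,Guo,CR,Han}. All these results allow a nonzero error. Counterdiabatic driving removes the error \cite{Demirplak,Berry}, but it needs additional fields.

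For two levels, exact passage is possible without additional fields. Certain nonlinear sweeps achieve it at special durations \cite{Garanin}. Avron, Fraas, Graf and Grech achieved it on any smooth gapped two-level path by jumping to suitable points and pausing there \cite{Avron}. Our starting point is the work of Stefanatos and Paspalakis \cite{SP}, whose ``on-off'' modification of the RC protocol gives unit fidelity, with a continuous and monotonic detuning, for all durations above a threshold of order $1/\Delta$. For more levels, numerically optimized pauses have recently given fidelities above $0.99$ in a seven-level chain \cite{Zhang}. We know of no general theorem in this case. Controllability theory on compact groups \cite{JS} does not supply one, because its controls are not monotonic and it gives no time bound in terms of the gap.

In the present work we prove that the phenomenon found in Ref.~\cite{SP} occurs for every gapped linear interpolation in finite dimension. A smooth monotonic control gives zero error, in a time which has the RC scaling $1/\Delta$ up to a polynomial in the number of levels and in the logarithm of the norm-to-gap ratio (Theorem~\ref{main}). At least linear growth with the number of levels is necessary (Theorem~\ref{lower}). For commensurate spectra we also find the exact worst-case number of pauses (Theorem~\ref{pauses}).

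The plan is to sweep slowly and then remove the residual error by a small change of the control. Combining slow deformation with local controllability is a known strategy \cite{CT,Beauchard}. The difficulty here is uniformity. A weak coupling or a near degeneracy makes some errors arbitrarily hard to correct, so exponential smallness in the usual norm is not enough. We construct a norm in which such directions are magnified, and prove both the adiabatic estimate and the controllability estimate in that norm. The norm is in the spirit of the balls defined by vector fields in Ref.~\cite{NSW}. The adiabatic estimate uses iterated averaging as in Ref.~\cite{Neishtadt}, with generators kept inside a Lie algebra as in Ref.~\cite{BDF}. The controllability estimate is a quantitative form of Krener's argument \cite{Krener} and of the genericity of nonsingular controls \cite{Coron,Sontag}.

Sec.~\ref{s2} states the results and proves the two shorter ones. Sec.~\ref{s3} introduces the adapted norm, and Sec.~\ref{s4} bounds the error of slow sweeps. In Sec.~\ref{s5} we construct the perfect control and give applications. Sec.~\ref{s6} concludes, and two resolvent estimates are proved in the appendix.

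\section{Adiabatic passage for an $N$-level system with monotonic control}\label{s2}

We consider Hermitian $N\times N$ matrices $H_0,H_1$ of operator norm at most $\Lambda$, and the Hamiltonian
\begin{equation}\label{H}
H(s)=(1-s)H_0+sH_1,
\end{equation}
with eigenvalues $E_1(s)\le\dots\le E_N(s)$. Fix $\Delta>0$. If $E_{k+1}(s)-E_k(s)\ge\Delta$ for all $s\in[0,1]$, we call the spectral projector $P(s)$ onto the $k$ lowest levels \emph{isolated}. Levels may cross on either side of this gap.

A \emph{control} is a nondecreasing function $s:[0,T]\to[0,1]$. A \emph{schedule} is a $C^\infty$ control which equals $0$ near $t=0$ and $1$ near $t=T$. The propagator satisfies $i\dot U=H(s(t))U$ with $U(0)=1$, and we write $U(t,t')=U(t)U(t')^{-1}$. A unitary matrix $U$ is \emph{perfect} if
\[
UP(0)U^\dagger=P(1)\quad\text{for every isolated projector }P,
\]
and a control is perfect if $U(T)$ is.

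\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every Hamiltonian (\ref{H}) and every
\begin{equation}\label{time}
T\ge\frac{C}{\Delta}\left[N^2+\log\left(1+\frac{\Lambda}{\Delta}\right)\right]^{65},
\end{equation}
there is a perfect schedule of duration $T$ with $0\le\dot s\le\Delta$.
\end{theorem}

We have not tried to optimize the exponent. The dependence on $N$, however, cannot be removed.

\begin{theorem}\label{lower}
For every $N\ge2$ there is a Hamiltonian (\ref{H}) with $\Lambda=2\Delta$ and $E_2(s)-E_1(s)\ge\Delta$ on $[0,1]$, for which no control of duration $T\le2(N-1)/\Delta$ transfers the ground state exactly.
\end{theorem}

\begin{proof}
Set $\Delta=1$. A control can be prolonged by waiting at $s=1$, so we may take $T=2(N-1)$. Choose distinct $\omega_1,\dots,\omega_{N-1}\in(1,1.1)$ and let
\[
H(s)=\sum_{j=1}^{N-1}\big[\omega_j|j\rangle\langle j|+\varepsilon s(|0\rangle\langle j|+|j\rangle\langle0|)\big].
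\]
The norm and gap conditions hold for small $\varepsilon$. Suppose that exact controls $s_\varepsilon$ exist for a sequence $\varepsilon\to0$. The final ground state is $|0\rangle-\varepsilon\sum_j\omega_j^{-1}|j\rangle+O(\varepsilon^2)$, while $\langle0|U(T)|0\rangle=1+O(\varepsilon^2)$ and
\[
\langle j|U(T)|0\rangle=-i\varepsilon\int_0^Te^{-i\omega_j(T-t)}s_\varepsilon(t)\,dt+O(\varepsilon^2).
\]
Let $\nu_\varepsilon$ be the probability measure on $[0,T]$ whose distribution function is $s_\varepsilon$ almost everywhere. Comparing the two states and integrating by parts gives $\int e^{i\omega_jt}d\nu_\varepsilon=O(\varepsilon)$.

For a weak limit point $\nu$, the entire function $f(z)=\int e^{iz(t-T/2)}d\nu(t)$ therefore vanishes at all $\pm\omega_j$. It also satisfies $f(0)=1$ and $|f(z)|\le e^{T|\operatorname{Im}z|/2}$. Jensen's formula at radius $R=1.1e<\pi$ gives
\[
2(N-1)\le2\sum_j\log(R/\omega_j)\le TR/\pi<T,
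\]
a contradiction.
\end{proof}

Before turning to Theorem~\ref{main}, we treat a case in which linear growth with $N$ is sufficient. Here the path need not be straight, but the spectrum must be commensurate and the control is allowed to jump. For $N=2$ this is the single pause of Refs.~\cite{Avron,SP}.

\begin{theorem}\label{pauses}
Let $H(s)$, $0\le s\le1$, be any continuous path of Hermitian $N\times N$ matrices with a nondegenerate ground state $\psi(s)$. Suppose that all $E_k(s)-E_1(s)$ are integer multiples of a continuous function $\omega(s)>0$. Then there are $0\le s_1\le\dots\le s_{N-1}\le1$ and $0\le t_j<2\pi/\omega(s_j)$ such that
\[
e^{-it_{N-1}H(s_{N-1})}\cdots e^{-it_1H(s_1)}\psi(0)\in\mathbb{C}\,\psi(1).
\]
For some such paths, fewer than $N-1$ pauses do not suffice.
\end{theorem}

\begin{proof}
We encode the pauses by points of a sphere, as in the Hobby-Rice and necklace splitting theorems \cite{HR,Alon}. For $|z|=1$ let $W(s,z)=z^{(H(s)-E_1(s))/\omega(s)}$. For a unit vector $\zeta\in\mathbb{C}^N$ put $s_j=\sum_{i\le j}|\zeta_i|^2$, write $\zeta_j=|\zeta_j|z_j$ with $|z_j|=1$, and define
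\[
\Psi(\zeta)=V_N\cdots V_1\psi(0),\qquad V_j=W(s_j,z_j)^{-1}W(s_{j-1},z_j).
\]
The map $\Psi$ is continuous, because $V_j\to1$ as $\zeta_j\to0$. Regrouping the factors gives
\[
\Psi(\zeta)=W(1,z_N)^{-1}W(s_{N-1},z_N/z_{N-1})\cdots W(s_1,z_2/z_1)\psi(0),
\]
so $\Psi(z\zeta)=W(1,z)^{-1}\Psi(\zeta)$ for $|z|=1$.

If the component of $\Psi$ orthogonal to $\psi(1)$ never vanished, normalizing it would give a map $S^{2N-1}\to S^{2N-3}$. For a large prime $p$, this map would be equivariant for free actions of $\mathbb{Z}_p$. By Dold's theorem, a continuous equivariant map $S^a\to S^b$ between free $\mathbb{Z}_p$-spheres requires $a\le b$ \cite{Dold}. Hence the component vanishes at some $\zeta$, and we choose $t_j$ with $e^{-i\omega(s_j)t_j}=z_{j+1}/z_j$.

For the last claim take $H(s)=1-|\psi(s)\rangle\langle\psi(s)|$, with $\psi$ moving along quarter circles through $|1\rangle,|2\rangle,\dots,|N\rangle$. Each pause mixes only one pair $|j\rangle,|j+1\rangle$.
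\end{proof}

This argument needs periodic free evolution, which is lost for a general spectrum. Theorem~\ref{main} requires a different method.

\section{The control problem in an adapted norm}\label{s3}

From now on $\Delta=1$, and $n$ is the smallest integer with
\[
n\ge\max\{n_0,\;N^2,\;\log(2\Lambda)\}.
\]
The letter $C$ denotes absolute constants, which may change from line to line. The absolute constant $n_0$ is chosen after them, large enough for the finitely many comparisons between functions of $n$ made below. It suffices to find one perfect schedule with $T\le Cn^{65}$ and $\dot s\le1$, since longer durations are obtained by waiting at $s=1$.

With $\ad X=[X,\cdot\,]$, put
\[
G(s)=-iH(s),\qquad v=G(1)-G(0),\qquad A(s)=\ad G(s)=(1-s)A_0+sA_1.
\]
We may assume $v\ne0$. On the skew-Hermitian matrices $\mathfrak u(N)$, with the Hilbert-Schmidt norm $\|\cdot\|_2$, the operators $A_0,A_1$ are antisymmetric and have norm at most $e^n$.

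Let $\g$ be the real span of the vectors $A_{\epsilon_1}\cdots A_{\epsilon_l}v$, where $l\ge0$ and $\epsilon_i\in\{0,1\}$, and let $d=\dim\g\le n$. We have $\ad v=A_1-A_0$ and $\ad(A_\epsilon X)=[A_\epsilon,\ad X]$. Thus for $X\in\g$ the operator $\ad X$ is a polynomial in $A_0,A_1$, and $\g$ is a Lie algebra.

\begin{lemma}\label{norm}
Let $\delta=e^{-2n}$. There is an inner product on $\g$ with the following properties, where $|\cdot|$ denotes its norm and the induced operator norm.
\begin{enumerate}
\item[(a)] $|[X,Y]|\le2|X||Y|$ and $|v|\le e^{2n}$.
\item[(b)] $|A_\epsilon|\le3e^n$ and $|\langle X,A_\epsilon X\rangle|\le2\delta|X|^2$ for $\epsilon=0,1$.
\item[(c)] Every $X$ with $|X|\le1$ is a linear combination of vectors $A_{\epsilon_1}\cdots A_{\epsilon_l}v$ with $l<n$, whose coefficients have absolute sum at most $e^{5n^2}$.
\item[(d)] For $s\in[-1,2]$, the vector $F(s)=A(s)(1-A(s)^2)^{-1}v$ satisfies $|F(s)|\le3+2\sqrt n\,\|F(s)\|_2$.
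\end{enumerate}
\end{lemma}

\begin{proof}
We first construct a basis $f_1,\dots,f_d$ which is orthogonal for the Hilbert-Schmidt product. Let $x$ range over the two contractions $e^{-n}A_0$ and $e^{-n}A_1$, and let $f_1=v$. Given $f_1,\dots,f_k$ with $k<d$, choose among the vectors $xf_j$, $j\le k$, one which is farthest from their span. Let $f_{k+1}$ be its component orthogonal to this span. It is nonzero, because the span is not invariant.

Write $a_k=\|f_k\|_2$ and $e_k=f_k/a_k$. Then $a_{k+1}\le a_k$, since a candidate with $j<k$ was already available at the previous step, and a candidate with $j=k$ has norm at most $a_k$. The matrix elements of $x$ in the basis $(e_k)$ satisfy
\begin{equation}\label{entries}
|x_{ij}|\le\min\{1,a_i/a_j\}.
\end{equation}
For $i>j$ this follows from the maximality in the choice of $f_i$, and for $i\le j$ from $a_i\ge a_j$. Hence $f_{k+1}=xf_j-\sum_{i\le k}c_if_i$ with $|c_i|\le1$. By induction, $f_k$ is a combination of vectors $A_{\epsilon_1}\cdots A_{\epsilon_l}v$ with $l<k$, whose coefficients have absolute sum at most $3^{k-1}$.

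Next we merge the scales $a_k$ which are not widely separated. With $\kappa=e^{4n}$, define
\[
b_1=a_1,\qquad b_{k+1}/b_k=\min\{1,\kappa a_{k+1}/a_k\},\qquad g_k=b_ke_k.
\]
Then $g_1=v$ and $b_k\le\kappa^{k-1}a_k$. A tilde will denote coordinates and matrices in the basis $(g_k)$, and a bar those in the basis $(e_k)$. We have $\tilde x_{ij}=x_{ij}b_j/b_i$, which equals $x_{ij}$ if $b_i=b_j$. If $b_i<b_j$, then $i>j$ and $b_i/b_j\ge\kappa a_i/a_j$. In this case (\ref{entries}) and antisymmetry give
\[
|\tilde x_{ji}|\le|x_{ji}|=|x_{ij}|\le|\tilde x_{ij}|\le1/\kappa.
\]
Thus every matrix element changes by at most $1/\kappa$, and
\begin{equation}\label{close}
\|\tilde A_\epsilon-\bar A_\epsilon\|_2\le de^n/\kappa\le\delta.
\end{equation}

We now define
\[
|X|^2=\|\tilde X\|_2^2+\|\widetilde{\ad X}\|_2^2,
\]
with $\ad X$ restricted to $\g$. The identity $\ad[X,Y]=[\ad X,\ad Y]$ gives the first inequality in (a). The second follows from $|v|\le1+2\sqrt n\,e^n+2\delta$. On the pair $(\tilde X,\widetilde{\ad X})$, the operator $A_\epsilon$ acts as $\tilde A_\epsilon\oplus\ad\tilde A_\epsilon$. By (\ref{close}) this is within $2\delta$ of the antisymmetric operator $\bar A_\epsilon\oplus\ad\bar A_\epsilon$, which proves (b). If $|X|\le1$, all coordinates of $\tilde X$ are at most $1$ in modulus. Then (c) follows from $\sum_{k\le d}(3\kappa)^{k-1}\le e^{5n^2}$.

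For (d), write $F=\frac12[(1-A)^{-1}-(1+A)^{-1}]v$. Since $\tilde A(s)$ is within $3\delta$ of an antisymmetric matrix and $\|\tilde v\|_2=1$, we get $\|\tilde F\|_2\le2$. Moreover
\[
\widetilde{\ad F}=\tfrac12\big[(1-\ad\tilde A)^{-1}-(1+\ad\tilde A)^{-1}\big](\tilde A_1-\tilde A_0),
\]
and the same formula holds with bars. By (\ref{close}) and the resolvent identity, the two matrices differ by at most $C\delta\sqrt n\,e^n\le1$. Finally $\|\overline{\ad F}\|_2\le2\sqrt d\,\|F\|_2$.
\end{proof}

The map $\Ad U(t,t'):X\mapsto U(t,t')XU(t,t')^{-1}$ is the propagator of $\dot X=A(s(t))X$ on $\g$. By (b), every control with $T\le e^n$ satisfies
\begin{equation}\label{Ad}
|\Ad U(t,t')|\le e^{2\delta T}\le2.
\end{equation}

\section{Analysis of the slow sweep}\label{s4}

We first define the local rate which takes the place of the RC condition. Let $z_j$ be the zeros, with multiplicity, of the polynomial
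\[
Q(z)=\det(1-A(z))=\det(1+A(z)),
\]
where the determinants are taken on all complex $N\times N$ matrices. There are at most $n$ zeros. Since $A(s)$ is antisymmetric for real $s$, they satisfy $|\operatorname{Im}z_j|\ge e^{-n}/2$. Put
\begin{equation}\label{par}
M=n^{15},\qquad\tau=nM^2,\qquad\mu(s)=1+\sum_j\frac1{|s-z_j|},\qquad r(s)=\frac1{n^2M\mu(s)}.
\end{equation}
For real $s$ and $x$, these definitions give
\begin{equation}\label{mu}
r(s)\ge e^{-2n},\qquad\int_0^1\mu\,ds\le Cn^2,\qquad\frac45\le\frac{\mu(x)}{\mu(s)}\le\frac43\ \text{ if }|x-s|\le\frac1{4\mu(s)}.
\end{equation}
The integral grows only logarithmically with $\Lambda$, and this is the origin of the scaling $1/\Delta$ in (\ref{time}). We call a schedule \emph{slow} if $T\le e^n$ and
\begin{equation}\label{slow}
|s^{(k)}(t)|\le r(s(t))\,\tau^{-k},\qquad1\le k\le M+1.
\end{equation}

We will use a low-frequency filter $\cS$ and an approximate inverse $\cW$ of $A=A(s)$ on $\g$,
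\begin{equation}\label{SW}
\cS=(1-A^2)^{-M},\qquad\cW=-\sum_{j=1}^MA(1-A^2)^{-j},\qquad A\cW=1-\cS.
\end{equation}
The next two lemmas are proved in the appendix.

\begin{lemma}\label{analytic}
For $s\in[0,1]$, the functions $\cS(z)$ and $\cW(z)$ are holomorphic on the disc $|z-s|\le4r(s)$, where they satisfy $|\cS|\le C$, $|\cW|\le CM$ and $|\cW v|\le C/r(s)$.
\end{lemma}

\begin{lemma}\label{filter}
There are operators $\cE(s)$ on $\g$, continuous in $s\in[0,1]$, with $|\cE|\le Cn(2/3)^M$, such that the range of $\cS-A\cE$ commutes with every isolated projector $P(s)$.
\end{lemma}

They give an adiabatic theorem in the adapted norm.

\begin{lemma}\label{adiabatic}
For every slow schedule there is a continuous function $\xi:[0,T]\to\g$ with $\int_0^T|\xi|\,dt\le e^{-M/3}$, such that the solution of $\dot\Gamma=\xi\Gamma$, $\Gamma(0)=U(T)$, ends at a perfect unitary $\Gamma(T)$.
\end{lemma}

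\begin{proof}
All functions of $s$ are evaluated at $s(t)$. For functions of time we use
\[
\|f\|_{(m)}=\sup_t\sum_{k=0}^m\frac{\tau^k}{k!}|f^{(k)}(t)|.
\]
The sum is submultiplicative at each $t$, and $\|\dot f\|_{(m-1)}\le(m/\tau)\|f\|_{(m)}$. Fix $t$, take $m=M$ and write $r=r(s(t))$. By (\ref{slow}), the sum at $t$ is at most $2r$ for the function $s(\cdot)-s(t)$, and at most $3r/\tau$ for $\dot s$. If $f$ is holomorphic and bounded by $K$ on the disc of radius $4r$ about $s(t)$, its Taylor series shows that the sum at $t$ for $f\circ s$ is at most $2K$. Lemma~\ref{analytic} therefore gives
\begin{equation}\label{start}
\|\cS\|_{(M)}\le C,\qquad\|\cW\|_{(M)}\le CM,\qquad y:=\|\dot s\,\cW v\|_{(M)}\le C/\tau.
\end{equation}

We now change the reference frame $M$ times. Start with $U_0=U$, $Y_0=\dot s\,\cW v$ and $D_0=-Y_0$. Suppose that $\dot U_j=G_jU_j$, with $G_j=G+D_j+Y_j$ and $D_j,Y_j\in\g$. Set $X_j=\cW Y_j$ and $U_{j+1}=e^{X_j}U_j$. With $\beta(x)=(e^x-1)/x$, the new generator is
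\[
G_{j+1}=e^{\ad X_j}G_j+\beta(\ad X_j)\dot X_j.
\]
By (\ref{SW}), $e^{\ad X_j}G=G-\beta(\ad X_j)(1-\cS)Y_j$. Hence $G_{j+1}=G+D_{j+1}+Y_{j+1}$, where $D_{j+1}=D_j+\cS Y_j$ and
\begin{equation}\label{iteration}
Y_{j+1}=(e^{\ad X_j}-1)(D_j+Y_j)+\big(1-\beta(\ad X_j)\big)(1-\cS)Y_j+\beta(\ad X_j)\dot X_j.
\end{equation}

We claim that $\|Y_j\|_{(M-j)}\le2^{-j}y$ for $j\le M$. Suppose that this holds up to some $j<M$. Then (\ref{start}) gives
\[
\|D_j\|_{(M-j)}\le C/\tau,\qquad\|X_j\|_{(M-j)}\le CM\|Y_j\|_{(M-j)}\le1.
\]
Using Lemma~\ref{norm}(a) in (\ref{iteration}), we obtain
\[
\|Y_{j+1}\|_{(M-j-1)}\le\frac{CM}{\tau}\|X_j\|_{(M-j)}\le\frac Cn\|Y_j\|_{(M-j)},
\]
which proves the claim. All $Y_j$ and $X_j$ vanish near $t=0$ and $t=T$, because $Y_0$ does. Thus $U_M(0)=1$ and $U_M(T)=U(T)$.

With $\Sigma=\sum_{j<M}Y_j$, the last generator is $G_M=G-\dot s\,\cW v+\cS\Sigma+Y_M$. We compare it with
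\[
G_*=G-\dot sX_*+(\cS-A\cE)\Sigma,\qquad X_*=(\cW+\cE)v.
\]
Their difference satisfies
\begin{equation}\label{tiny}
|G_M-G_*|=|\dot s\,\cE v+A\cE\Sigma+Y_M|\le e^{3n}(2/3)^M.
\end{equation}

The generator $G_*$ causes no transitions. Indeed, let $P$ be isolated. Differentiating $[G,P]=0$ in $s$ gives $[v,P]+[G,P']=0$. By Lemma~\ref{filter}, $v-AX_*=(\cS-A\cE)v$ commutes with $P$, so
\[
\big[G,[X_*,P]+P'\big]=0.
\]
Both $[X_*,P]$ and $P'$ are off-diagonal with respect to $P$, and the gap makes $\ad G$ injective on such matrices. Therefore $P'=-[X_*,P]$, and $dP/dt=[G_*,P]$. It follows that $U_*(T)$ is perfect, where $\dot U_*=G_*U_*$ and $U_*(0)=1$.

The curve $\Gamma(t)=U_M(T)U_M(t)^{-1}U_*(t)$ joins $U(T)$ to $U_*(T)$. It satisfies $\dot\Gamma=\xi\Gamma$ with
\[
\xi=\Ad U(T,t)\,e^{-\ad X_0}\cdots e^{-\ad X_{M-1}}(G_*-G_M).
\]
Since $\sum_j|X_j|\le CM/\tau\le1/10$, Eqs.~(\ref{Ad}) and (\ref{tiny}) give $\int|\xi|\,dt\le4e^{4n}(2/3)^M\le e^{-M/3}$.
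\end{proof}

\section{Perfect monotonic controls}\label{s5}

It remains to find a slow schedule whose propagator can be moved in every direction of $\g$ by much more than $e^{-M/3}$. We first obtain this sensitivity from a fast ``on-off'' pulse-sequence, which is not monotonic. We then reduce its amplitude until it can be added to a slow ramp.

Put $h=e^{-8n^2}$ and $q=n^2$. For a piecewise continuous complex function $f$ on $[0,qh]$ with $|f|\le n^3$, let $\Theta_f$ solve $\dot\Theta_f=A(f(t))\Theta_f$, $\Theta_f(0)=1$, on the complexification of $\g$. Given $t_1,\dots,t_d\in[0,qh]$, define
\[
\cD(f)=\det\big(\Theta_f(t_1)^{-1}v,\dots,\Theta_f(t_d)^{-1}v\big)
\]
in an orthonormal basis for $|\cdot|$. The interval is so short that $|\Theta_f^{-1}-1|\le1/2$ and $|\Theta_f^{-1}-\Theta_g^{-1}|\le\sup|f-g|$ for any two such functions. Hadamard's inequality then gives
\begin{equation}\label{det}
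|\cD(f)|\le e^{3n^2},\qquad|\cD(f)-\cD(g)|\le e^{3n^2}\sup|f-g|.
\end{equation}

\begin{lemma}\label{pulse}
There are times $t_1,\dots,t_d\in[0,qh]$ and a real polynomial $p$, with $|p|\le Cn^2$ on $[0,qh]$ and $|p(z)|\le e^{Cn^{10}}$ for complex $|z|\le e^n$, such that
\[
\sup_{[0,qh]}|f-p|\le e^{-11n^4}\quad\text{implies}\quad|\cD(f)|\ge e^{-11n^4}.
\]
\end{lemma}

\begin{proof}
Let $u(x)=c(1-x^2/q^2)^{48n^8}$, normalized by $\int_{-1/2}^{1/2}u\,dx=1$. Then $c\le Cn^2$, and $0\le u(x)\le ce^{-12n^4}$ for $1/2\le|x|\le q$. Divide $[0,qh]$ into $q$ cells of length $h$. For $\epsilon_1,\dots,\epsilon_q\in\{0,1\}$, let $f_0(t)=\epsilon_ju(t/h-j+1/2)$ on the $j$th cell. Then
\[
\Theta_{f_0}(jh)^{-1}=R_{\epsilon_1}^{-1}\cdots R_{\epsilon_j}^{-1},
\]
where $R_0$ and $R_1$ are the propagators over an ``off'' cell and an ``on'' cell.

The mean of $A(f_0)$ over a cell is $A_\epsilon$, so the Dyson series gives
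\[
|h^{-1}(1-R_\epsilon^{-1})-A_\epsilon|\le Che^{2n}.
\]
In Lemma~\ref{norm}(c), replace each $A_\epsilon$ by $h^{-1}(1-R_\epsilon^{-1})$. Each vector changes by at most $he^{2n^2}$, so $X$ changes by at most $he^{7n^2}\le1/2$. After expanding the products, the coefficients have absolute sum at most $e^{5n^2}(2/h)^n\le e^{9n^3}$. Consequently, for every linear functional $\ell$ on $\g$ there is a product $\Xi$ of fewer than $n$ factors $R_0^{-1},R_1^{-1}$ with
\begin{equation}\label{detect}
|\ell(\Xi v)|\ge\tfrac12e^{-9n^3}|\ell|.
\end{equation}

We choose the $\epsilon_j$ in $d$ rounds, starting from $t_0=0$. Suppose that they have been fixed up to the time $t_{i-1}$. Let $\ell$ be a unit functional which annihilates $\Theta_{f_0}(t_k)^{-1}v$ for $1\le k<i$. Apply (\ref{detect}) to $\ell\circ\Theta_{f_0}(t_{i-1})^{-1}$, whose norm is at least $1/2$. Append the cells which form $\Xi$, and call the new end point $t_i$. The vector $\Theta_{f_0}(t_i)^{-1}v$ is then at distance at least $e^{-10n^3}$ from the span of its predecessors. The $d$ rounds use fewer than $q$ cells, and we set the remaining ones ``off''. This gives $|\cD(f_0)|\ge e^{-10n^4}$.

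Finally let $p(t)=\sum_j\epsilon_ju(t/h-j+1/2)$. On $[0,qh]$ we have $|p-f_0|\le qce^{-12n^4}\le e^{-11n^4}$, and the stated implication follows from (\ref{det}). For $|z|\le e^n$ the arguments of $u$ have modulus at most $e^{9n^2}$, so $|p(z)|\le e^{Cn^{10}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{A family of slow schedules.} Let $L=2(M+1)\tau+1\le Cn^{46}$. Convolve the unit step function with $M+1$ copies of the uniform probability density on $[0,2\tau]$, and with a smooth probability density compactly supported in $(0,1)$. The result $\phi$ is smooth and nondecreasing, and it rises from $0$ to $1$ strictly inside $(0,L)$. The derivative of each uniform density has total variation $1/\tau$, so $|\phi^{(k)}|\le\tau^{-k}$ for $k\le M+1$.

Put $\sigma=e^{-12n^4}$ and
\[
\alpha(t)=\int_0^t[\phi(t')-\phi(t'-5L)]\,dt',\qquad\chi(t)=\phi(t-L)-\phi(t-4L).
\]
Then $\chi=1$ on $[2L,4L]$, and $\dot\alpha=1$ on $[L,5L]$, which contains the support of $\chi$. On $[0,6L]$ we define
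\begin{equation}\label{family}
s_\lambda(t)=\sigma\alpha(t)+\lambda\chi(t)p(t-3L).
\end{equation}
For $k\le M+1$, Leibniz's rule and Cauchy's estimate at radius $2(M+1)\tau$ give
\[
\left|\frac{d^k}{dt^k}\big[\chi(t)p(t-3L)\big]\right|\le\tau^{-k}\sum_j\frac{[(M+1)\tau]^j}{j!}|p^{(j)}(t-3L)|\le2\tau^{-k}e^{Cn^{10}}.
\]
Hence there is $\rho=e^{-Cn^{10}}\le1$ such that, for $\lambda\in[-\rho,\rho]$, the $k$th derivative of the last term in (\ref{family}) is at most $\sigma\tau^{-k}$ in modulus. For these $\lambda$ the function $s_\lambda$ is nondecreasing, with
\begin{equation}\label{slope}
\dot s_\lambda\ge\sigma/2\quad\text{on }[L,5L].
\end{equation}
It satisfies (\ref{slow}), because $2\sigma\tau\le e^{-2n}$, and it ends at $x_0=5L\sigma\le e^{-11n^4}$.

We continue through the points $x_{i+1}=\min\{1,x_i+r(x_i)/2\}$ until we reach $1$. Each step takes time $L$ and follows the profile $x_i+(x_{i+1}-x_i)\phi$. By (\ref{mu}), condition (\ref{slow}) holds on every step, and every step except the last contributes at least $2/5$ to $\int_0^1ds/r\le Cn^{19}$. The total duration is therefore $T\le Cn^{65}\le e^n$, and all the $s_\lambda$ with $\lambda\in[-\rho,\rho]$ are slow schedules.

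\emph{Choice of $\lambda$.} Consider the holomorphic function
\[
\Phi(\lambda)=\cD\big(\sigma\alpha(3L+\cdot)+\lambda p\big),\qquad|\lambda|\le4.
\]
By (\ref{det}) it is bounded by $K=e^{3n^2}$, and by Lemma~\ref{pulse} we have $|\Phi(1)|\ge e^{-11n^4}$. For $|\lambda|\le1$, its Taylor polynomial of degree $m=20n^4$ has error at most $K(|\lambda|/4)^m$. By Chebyshev's inequality for polynomials, the modulus at $1$ of a real polynomial of degree $m$ is at most $(2/\rho)^m$ times its maximum modulus on $[-\rho,\rho]$. Thus
\[
e^{-11n^4}\le(2/\rho)^m\max_{[-\rho,\rho]}|\Phi|+2K2^{-m}.
\]
The last term is less than half of the left-hand side. We can therefore fix $\lambda\in[-\rho,\rho]$ with $|\Phi(\lambda)|\ge e^{-Cn^{14}}$.

Let $s=s_\lambda$ and let $U$ be its propagator. Let $J_*:\mathbb{R}^d\to\g$ have the columns
\[
\Ad U(T,3L+t_i)v=\Ad U(T,3L)\,\Theta_{s(3L+\cdot)}(t_i)^{-1}v.
\]
By (\ref{Ad}), its determinant has modulus at least $2^{-d}|\Phi(\lambda)|$, and its columns have norm at most $2e^{2n}$. Its smallest singular value is thus at least $\eta=e^{-Cn^{14}}$, for some $C\ge1$.

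\emph{Removal of the error.} Choose smooth functions $w_i\ge0$ of integral $1$, supported within distance $\eta^2$ of $3L+t_i$, with $|\dot w_i|\le C\eta^{-4}$. For $c\in\mathbb{R}^d$ with $\|c\|_2\le\eta^6$, consider $s+\sum_ic_iw_i$. The added term has derivative at most $Cn\eta^2\le\sigma/2$ in modulus. By (\ref{slope}), the sum is again a schedule, and its derivative is at most $1$. Its propagator $U_c$ satisfies
\[
\frac{\partial U_c(T)}{\partial c_i}U_c(T)^{-1}=\int_0^Tw_i(t)\Ad U_c(T,t)v\,dt.
\]
Let $J(c):\mathbb{R}^d\to\g$ have these columns. By Duhamel's formula, Lemma~\ref{norm} and (\ref{Ad}), $J(c)$ differs from $J_*$ in norm by at most $Cne^{3n}\eta^2\le\eta/2$. Hence $J(c)^{-1}$ has norm at most $2/\eta$.

Take $\xi$ and $\Gamma$ from Lemma~\ref{adiabatic}, applied to $s$, and solve
\[
\frac{dc}{d\theta}=J(c)^{-1}\xi(\theta),\qquad c(0)=0.
\]
Since $M=n^{15}$, we have $2\eta^{-1}e^{-M/3}<\eta^6$. The solution therefore stays inside the ball and exists on all of $[0,T]$. The curves $\theta\mapsto U_{c(\theta)}(T)$ and $\theta\mapsto\Gamma(\theta)$ solve the same linear equation with the same initial value. Thus $U_{c(T)}(T)=\Gamma(T)$, which is perfect.
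\end{proof}

Theorem~\ref{main} is uniform in the Hamiltonian, so it applies to systems which are arbitrarily close to each other. This gives a monotonic counterpart of the error compensation offered by composite pulses \cite{Levitt}.

\begin{corollary}\label{ensemble}
There is an absolute constant $C$ such that the following hold for every integer $K\ge1$ and every $T\ge C\Delta^{-1}[K^2N^2+\log(1+\Lambda/\Delta)]^{65}$.
\begin{enumerate}
\item[(a)] Any $K$ Hamiltonians of the form (\ref{H}), with the same $N,\Lambda,\Delta$, have a common perfect schedule of duration $T$ with $\dot s\le\Delta$.
\item[(b)] Let $H_0,H_1$ depend smoothly on a real parameter $\theta$. Suppose that for all $\theta$ near $0$ their norms are at most $\Lambda$ and the projector $P_\theta$ onto the $k$ lowest levels is isolated, with $k$ fixed. Then there is a Lipschitz control from $0$ to $1$, of duration $T$ and independent of $\theta$, such that
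\[
U_\theta(T)P_\theta(0)U_\theta(T)^\dagger-P_\theta(1)=O(\theta^K)\quad\text{as }\theta\to0.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), add the constant $j(2\Lambda+\Delta)$ to the $j$th Hamiltonian and apply Theorem~\ref{main} to the direct sum. The spectra of the blocks are separated, so every gap of a block is a gap of the sum.

For (b), apply (a) at $\theta=\varepsilon,2\varepsilon,\dots,K\varepsilon$. The resulting schedules have a common Lipschitz constant, so they converge uniformly along a sequence $\varepsilon\to0$. The displayed difference then converges, with all its $\theta$-derivatives, uniformly near $\theta=0$. Before the limit, the real and imaginary parts of each of its entries have $K$ zeros in $(0,K\varepsilon]$. By Rolle's theorem, all derivatives of order less than $K$ vanish at $\theta=0$ in the limit.
\end{proof}

As an example, consider the Ising ring $H=-\sum_{j=1}^{2K}(\sigma^z_j\sigma^z_{j+1}+g\sigma^x_j)$, with the transverse field lowered from $g=2$ to $g=0$ through the critical point $g=1$. The evolution of its ground state reduces to that of $K$ independent two-level systems \cite{Dziarmaga},
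\[
H_k=2[(g-\cos k)\sigma_z+\sin k\,\sigma_x],\qquad k=\frac{\pi}{2K},\frac{3\pi}{2K},\dots,\frac{(2K-1)\pi}{2K}.
\]
Each of them has the form studied in Ref.~\cite{SP}, but they share one control. Their gaps are at least $4\sin(\pi/2K)\ge4/K$. By Corollary~\ref{ensemble}(a), a smooth monotonic ramp of $g$, of duration polynomial in $K$, ends exactly in a ferromagnetic ground state. The counterdiabatic construction for the same chain uses additional many-spin interactions \cite{delCampo}.

\section{Conclusion}\label{s6}

We have shown that AP along any gapped linear interpolation of finite-dimensional Hamiltonians can be made exact with one smooth monotonic control. The duration has the RC scaling $1/\Delta$, up to a polynomial in $N$ and $\log(1+\Lambda/\Delta)$, and in the worst case it must grow at least linearly with $N$. The result is an existence theorem. The construction uses full knowledge of the Hamiltonian, and the exponent in (\ref{time}) is far too large for practical estimates. Theorems~\ref{lower} and~\ref{pauses} lead one to ask whether a duration of order $N/\Delta$ is always sufficient.

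\section*{Appendix}

We first record a bound for rational functions. Let $f=p/Q$, where $p$ is any polynomial of degree at most $n$ with values in a complex normed space. Let $s$ be real and $a=1/(4\mu(s))$. Then
\begin{equation}\label{rational}
\sup_{|z-s|\le a/n}\|f(z)\|\le5\sup_{x\in[s-a,s+a]}\|f(x)\|.
\end{equation}
Indeed, for $|z-s|\le a$ the ratio $|Q(z)/Q(s)|=\prod_j|1+(z-s)/(s-z_j)|$ lies between $3/4$ and $e^{1/4}$. By Bernstein's lemma, a polynomial of degree $n$ which is bounded by $1$ on $[-1,1]$ is bounded by $\varrho^n$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\varrho$. For $\varrho=e^{1/n}$ this ellipse contains the disc of radius $1/n$ about $0$. Since $\frac43e^{5/4}<5$, Eq.~(\ref{rational}) follows. By Cramer's rule it applies to $(1\pm A)^{-1}$, to their restrictions to $\g$, and to $F$.

\begin{proof}[Proof of Lemma~\ref{analytic}]
For real $x$, the resolvent $\mathcal R(x)=(1-A(x))^{-1}$ is a contraction for the Hilbert-Schmidt norm on all matrices. By (\ref{rational}) and Cauchy's estimate, its derivative $\mathcal R'=\mathcal R(\ad v)\mathcal R$ has norm at most $Cn\mu(x)$. Work in an eigenbasis of $H(x)$, and write $\omega_{jk}=E_j(x)-E_k(x)$. For $j\ne k$, the $(j,k)$ element of $\mathcal R'(|k\rangle\langle k|)$ has modulus
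\[
\frac{|v_{jk}|}{(1+\omega_{jk}^2)^{1/2}}\ge\frac{|v_{jk}\omega_{jk}|}{1+\omega_{jk}^2}=|F_{jk}|,
\]
while $F_{kk}=0$. Summing the squares gives $\|F(x)\|_2\le Cn\sqrt N\mu(x)$. By Lemma~\ref{norm}(d), $|F(x)|\le Cn^2\mu(x)$ on $[-1,2]$. Eqs.~(\ref{mu}) and (\ref{rational}) then give $|F(z)|\le Cn^2\mu(s)$ for $s\in[0,1]$ and $|z-s|\le a/n$.

By Lemma~\ref{norm}(b), $|(1\pm A(x))^{-1}|\le(1-6\delta)^{-1}$ on $[-1,2]$. The radius $4r(s)$ is $16/(nM)$ times the radius $a/n$. Hence (\ref{rational}) and the Schwarz lemma give
\[
|(1\pm A(z))^{-1}|\le\frac1{1-6\delta}+\frac{C}{nM}\le1+\frac1M,\qquad|z-s|\le4r(s).
\]
On this disc $|(1-A^2)^{-j}|\le e^2$ for $j\le M$, and $|A(1-A^2)^{-1}|\le2$. The bounds on $\cS$ and $\cW$ follow from (\ref{SW}). Finally $\cW v=-\sum_{j<M}(1-A^2)^{-j}F$, so $|\cW v|\le CMn^2\mu(s)=C/r(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{filter}]
Fix $s\in[0,1]$. By Lemma~\ref{norm}(b), $A(s)$ is within $2\delta$ of an operator on $\g$ which is antisymmetric for the adapted inner product. That operator has at most $n$ eigenvalues, so there is $\gamma\in[3/4,1]$ at distance at least $1/(10n)$ from all their moduli. On the lines $\operatorname{Im}\zeta=\pm\gamma$ we then have $|(\zeta-A)^{-1}|\le20n$, and this remains true in a neighbourhood of $s$.

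Let $\Pi$ be the spectral projector of $A$ for the eigenvalues with $|\operatorname{Im}\zeta|>\gamma$. It is a real operator on $\g$. Define
\[
\cE=A^{-1}\cS\Pi=\frac1{2\pi i}\int\frac{(\zeta-A)^{-1}}{\zeta(1-\zeta^2)^M}\,d\zeta,
\]
where the integral runs over the boundaries of the half-planes $|\operatorname{Im}\zeta|>\gamma$. For $\zeta=x\pm i\gamma$,
\[
|1-\zeta^2|^2=(x^2+\gamma^2-1)^2+4\gamma^2\ge9/4.
\]
Keeping one factor $|1-\zeta^2|^{-1}$ for integrability, we obtain $|\cE|\le Cn(2/3)^M$.

The range of $\cS-A\cE=\cS(1-\Pi)$ consists of matrices whose elements, in an eigenbasis of $H(s)$, vanish whenever $|E_j-E_k|\ge1$. Such matrices commute with every isolated projector. Both required properties are preserved under convex combinations, so a partition of unity joins the local choices into a continuous family on $[0,1]$.
\end{proof}

\end{document}
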